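# Which transition probabilities make optimistic planning hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic planning (OP) for Markov decision processes is believed to be slowest when the transition probabilities are uniform. We ask what regret the probabilities actually allow, and whether OP attains it. For arbitrary transition probabilities and any budget of node expansions, we determine the best worst-case simple regret of a deterministic planner, up to a factor of 4 in regret and budget. Its exponent is given by an entropy formula, and exact policy evaluations do not improve it. OP attains this regret after a change to its leaf selection rule. The original rule behaves contrary to the common belief. When all transitions share one distribution, it has the optimal exponent only if that distribution is uniform. Its worst-case exponent, which we compute exactly, is quadratic in the effective horizon, whereas that of breadth-first search is linear.

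## 1 Introduction

An online planner chooses an action in a Markov decision process (MDP) by exploring part of the tree of possible futures. We consider MDPs with discount factor $\gamma$, $K$ actions, and at most $N$ next states per action. For this setting, Buşoniu and Munos (2012) analyzed OP, a relative of AO* (Nilsson, 1980) that extends the planner of Hren and Munos (2008) for deterministic systems. OP repeatedly finds the partial policy with the largest upper bound and expands the leaf that contributes most to its uncertainty. Its simple regret after $n$ expansions is $\tilde O(n^{-1/\beta})$, where $\beta$ is the near-optimality exponent.

Buşoniu and Munos describe the uniform MDP as the case with the largest exponent, $\beta_{\rm unif}=\log(NK)/\log(1/\gamma)$. This is also the exponent of uniform (breadth-first) planning. They leave arbitrary probabilities open, expecting less uniform ones to give smaller exponents. Later work likewise reports the exponent of OP as at most $\beta_{\rm unif}$ (Grill et al., 2016; Jonsson et al., 2020).

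We separate the difficulty of the problem from the behavior of the algorithm. *If the probabilities are fixed and the rewards are arbitrary, what regret can be guaranteed, and does OP guarantee it?*

Our main contribution answers the first part for every MDP and every $n$. The best regret is essentially the largest discounted time that a *randomized* policy can spend outside its $n$ most visited nodes. Its exponent $\beta^*$ is a maximal ratio of entropy to discounting plus relative entropy. A variant of OP attains this regret without knowing the probabilities in advance, and retains the bound $\tilde O(n^{-1/\beta})$.

The answer to the second part is no. When $K\gamma>1$ and $N\ge2$, the worst-case exponent of OP is

$$\frac{\log K}{\log(1/\gamma)}\left(1+\frac{\log N}{\log(1/\gamma)}\right)>\beta_{\rm unif}.$$

OP can lose to uniform planning even when the only randomness is an occasional failure.

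To our knowledge, no matching bounds were available for general probabilities. Sample-based planners (Szörényi et al., 2014; Grill et al., 2016; Jonsson et al., 2020) have worst-case exponents stated in terms of $N$, the best of these being $\max\{2,\beta_{\rm unif}\}$. They are randomized, so our lower bounds do not cover them. UCT is known to lose to uniform search because its indices are not valid upper bounds (Coquelin and Munos, 2007). The bounds of OP are valid, and its loss comes from the choice of leaf. The AEMS2 heuristic (Ross and Chaib-draa, 2007) makes the same choice when its leaf bounds are constant.

Several of our tools are classical. The new leaf rule is a primal-dual scheme in the style of Bar-Yehuda and Even (1981) and Charikar et al. (2002). Trial-based search spreads its effort in a similar way by sampling (McMahan et al., 2005). The link between tails and power sums is Stechkin's lemma (see DeVore, 1998), and Rényi entropy plays a similar role in guessing (Arıkan, 1996). Our lower bound for policy evaluations uses an extreme-point argument from the theory of widths (Pinkus, 1985).

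Section 2 gives the background and Section 3 the algorithm. Section 4 states the general results, Section 5 compares OP with the optimum, and Section 6 concludes. Complete proofs follow the references.

## 2 Background

Let $K\ge2$, $\gamma\in(0,1)$ and $g=\log(1/\gamma)$. Rewards lie in $[0,1]$. The nodes of the planning tree are the finite trajectories of positive probability from the current state, and the root is $s_0$. A node $s$ has depth $d(s)$ and children $\mathcal C(s,u)$ under action $u$. Its last transition has probability $p(s)$, and $P(s)$ is the product of the probabilities along its path. Its *weight* and *contribution* are

$$w(s)=\gamma^{d(s)}P(s),\qquad c(s)=\frac{w(s)}{1-\gamma}.$$

Expanding a node reveals its children, with their probabilities and rewards. A *planner* is a deterministic procedure that makes $n\ge1$ expansions and returns a root action $u$. Its simple regret is $\mathcal R_n=v^*-Q^*(s_0,u)$, where $v^*$ is the optimal value and $Q^*$ the optimal Q-function.

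A *probability tree* is a planning tree without rewards. Any assignment of rewards to its arcs defines an MDP whose states are the nodes. Let $W_n(\mathcal A)$ be the supremum of the regret of planner $\mathcal A$ over these assignments. Let $W_n^*$ be the infimum of $W_n(\mathcal A)$ over all planners, including those that know the probability tree. The *exponent* of a sequence $x_n$ is $\inf\{\beta>0:x_n=O(n^{-1/\beta})\}$.

**Policies.** A policy $\mu$ assigns a distribution over actions to every node. Write $\mu(s)$ for the product of its action probabilities along the path to $s$. Its *occupancy* of a node, and its occupancy outside a set $E$, are

$$m_\mu(s)=\mu(s)w(s),\qquad D_E(\mu)=\sum_{s\notin E}m_\mu(s).$$

The occupancies at depth $d$ sum to $\gamma^d$. The functions $s\mapsto\mu(s)$ form a convex set, since a mixture of policies is equivalent to a policy (Kuhn, 1953). Both $D_E(\mu)$ and the value $v(\mu)$ are linear in this function. Deterministic policies are denoted by $h$, and $\mathcal T_h$ is the set of nodes that $h$ reaches.

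**OP.** Given the set $E$ of expanded nodes, a *class* $H$ fixes an action at each expanded node that it reaches. Its leaves $\mathcal L(H)$ are the first unexpanded nodes it reaches. Let $\nu(H)$ be the expected discounted reward collected up to these leaves, and put

$$\operatorname{diam}(H)=\sum_{s\in\mathcal L(H)}c(s),\qquad b(H)=\nu(H)+\operatorname{diam}(H).$$

Every policy $\mu$ that follows $H$ has $\nu(H)\le v(\mu)\le b(H)$ and $D_E(\mu)=\operatorname{diam}(H)$.

At iteration $t$, OP selects a class $H_t$ maximizing $b$ and expands its heaviest leaf. It finally returns the first action of a class maximizing $\nu$. Since $b(H_t)\ge v^*$ and $\max_H\nu(H)$ never decreases,

$$\mathcal R_n\le v^*-\nu(H_t)\le\operatorname{diam}(H_t)\qquad(t<n).\tag{1}$$

This holds whichever leaves are expanded.

**Near-optimality exponent.** Let $\mathcal T_{hs}=\{s'\in\mathcal T_h:w(s')\ge w(s)\}$. Let $\alpha(s)$ be $c(s)$ times the largest number of leaves of $\mathcal T_{hs}$, over all $h$ reaching $s$. The set $S_\varepsilon$ consists of the nodes with $\alpha(s)\ge\varepsilon$ that are reached by some $h$ with $v^*-v(h)\le N\alpha(s)/\gamma$. A near-optimality exponent is any $\beta$ with $|S_\varepsilon|=\tilde O(\varepsilon^{-\beta})$, where $\tilde O$ hides logarithmic factors.

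## 3 Optimistic planning with timers

Timed optimistic planning (TOP) gives each leaf a timer, which runs while the leaf belongs to the optimistic class. The leaf is expanded when its timer expires.

> **Algorithm 1: Timed optimistic planning**
>
> Initialize the tree with $s_0$ and set $z(s_0)=1$.
>
> For $t=0,\dots,n-1$:
> 1. Select a class $H_t$ maximizing $b$.
> 2. Select $s_t\in\arg\min_{s\in\mathcal L(H_t)}z(s)$ and set $\tau_t=z(s_t)$.
> 3. Subtract $\tau_t$ from $z(s)$ for every $s\in\mathcal L(H_t)$.
> 4. Expand $s_t$ and give each child $s$ the timer $z(s)=\dfrac1{w(s)}-\dfrac1{Kw(s_t)}$.
>
> Return the first action of a class maximizing $\nu$.

Resetting every timer to $1/w(s)$ before each iteration would give OP. The difference matters for a light leaf shared by many successive optimistic classes. OP postpones it as long as each class offers a heavier leaf. TOP accumulates the time the leaf has spent in all of them. When $N=1$, each class has one leaf and the algorithms coincide.

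## 4 Analysis of the worst-case regret

We measure the complexity of a probability tree by

$$\sigma_n=\sup_\mu\sigma_n(\mu),\qquad\text{where}\quad\sigma_n(\mu)=\inf_{|E|\le n}D_E(\mu).$$

Thus $\sigma_n(\mu)$ is the sum of all but the $n$ largest occupancies of $\mu$.

**Theorem 1.** *For every probability tree and every $n\ge1$,*

$$\tfrac12\,\sigma_{2n}\le W_n^*\le W_n(\mathrm{TOP})\le2\,\sigma_{\lfloor n/2\rfloor}.$$

*In particular, $W_{4n}(\mathrm{TOP})\le4W_n^*$.*

The constants are independent of $N$, $K$ and $\gamma$, so advance knowledge of the probabilities is worth little. The three sequences have a common exponent, which we call $\beta^*$.

To compute it, let $q$ be a distribution on the nodes at depth $d$, with Shannon entropy $\operatorname{Ent}(q)$. Its relative entropy from the nearest distribution that a policy can produce is

$$I(q)=\inf_\mu\sum_sq(s)\log\frac{q(s)}{\mu(s)P(s)}.$$

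**Theorem 2.** *For every probability tree,*

$$\beta^*=\limsup_{d\to\infty}\ \sup_q\frac{\operatorname{Ent}(q)}{d\log(1/\gamma)+I(q)}.\tag{2}$$

*The optimal exponent is still $\beta^*$ if the planner knows the probabilities and may replace each expansion by the exact evaluation of an arbitrary linear functional of the rewards.*

The numerator counts a family of trajectories, on a logarithmic scale. The denominator measures how little that family can affect the return, because it is distant or unlikely. Hence $\log K/g\le\beta^*\le\beta_{\rm unif}$, and uniform probabilities are indeed the hardest for an optimal planner.

The value of a policy from any node is linear in the rewards. So treating policies as arms and observing their exact values at unit cost cannot improve the exponent.

TOP also keeps the published guarantee of OP for favorable rewards.

**Proposition 3.** *If an MDP has near-optimality exponent $\beta>0$, then TOP has regret $\tilde O(n^{-1/\beta})$ on it.*

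*Proof sketch of Theorem 1.* Mix the optimistic classes with weights $\tau_t$. Charge each class's diameter, multiplied by $\tau_t$, to the unexpanded nodes responsible for it. The timers ensure that no node is charged more than one unit, while each of the $n$ expanded nodes is charged exactly one. No set of $n/2$ nodes therefore carries more than half the total, so the mixture has a large tail. For the lower bound, an adversary hides rewards in the tail of a policy. ∎

## 5 Some interesting values of the exponents

Let $\beta_{\rm OP}$ be the exponent of $W_n(\mathrm{OP})$. The results below concern the actual simple regret, and hold however ties are broken.

### 5.1 Identically distributed transitions

Suppose every transition has the same positive probabilities $p_1,\dots,p_N$. Define $\rho$, $\lambda$ and $\theta$ by

$$K^{1-\rho}\sum_i(\gamma p_i)^\rho=1,\qquad K\sum_i(\gamma p_i)^\lambda=1,\qquad\sum_i(\gamma p_i)^\theta=1.\tag{3}$$

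**Proposition 4.** *Here $\beta^*=\rho/(1-\rho)$ and $\beta_{\rm OP}=\lambda/(1-\theta)$. The two are equal if and only if $p$ is uniform.*

In terms of the Rényi entropy $\operatorname{Ent}_\rho(p)=\frac1{1-\rho}\log\sum_ip_i^\rho$, the first formula reads

$$\beta^*=\frac{\log K+\operatorname{Ent}_\rho(p)}{\log(1/\gamma)},\qquad\rho=\frac{\beta^*}{1+\beta^*}.\tag{4}$$

Thus a Rényi entropy takes the place of $\log N$. Since $\sum_ip_i^\rho$ is Schur-concave, $\beta^*$ decreases as $p$ becomes less uniform in the sense of majorization. The expectation of Buşoniu and Munos is therefore correct for the optimal exponent. The next example shows that it fails for OP.

### 5.2 Rare events

Take $N=2$ and $p=(\gamma,1-\gamma)$, so that a failure occurs about once per effective horizon $\Gamma=1/(1-\gamma)$.

**Proposition 5.** *For fixed $K$, as $\gamma\to1$,*

$$\beta^*\sim\Gamma\log K,\qquad\beta_{\rm OP}\sim\frac{\log K}{2\log2}\,\Gamma\log\Gamma.$$

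To first order, the optimal exponent is that of a deterministic system. The exponent of OP exceeds $\beta_{\rm unif}\sim\Gamma\log(2K)$ by an unbounded factor.

### 5.3 The worst case for OP

In the *mixed tree*, the first transition is a fair coin toss under every action. After heads, all transitions are deterministic. After tails, all are uniform over $N$ outcomes.

**Theorem 6.** *Let $N\ge2$ and*

$$\bar\beta=\frac{\log K}{g}+\frac{\log N}{g}\max\left\{1,\frac{\log K}{g}\right\}.$$

*On every probability tree, $W_n(\mathrm{OP})=O(n^{-1/\bar\beta})$, with a constant depending only on $N,K,\gamma$. This order is attained on the mixed tree if $K\gamma>1$, and on the uniform tree otherwise.*

The uncertainty after tails is divided among many light leaves. Before expanding them, OP explores every action sequence after heads down to the same weight, which is far deeper than necessary.

The table gives rounded exponents for $N=K=2$ and $\gamma=0.99$. Uniform planning guarantees 138 in all three cases.

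| Probability tree | Optimum and TOP | OP |
|---|---|---|
| Uniform | 138 | 138 |
| Rare events | 75 | 280 |
| Mixed | 138 | 4825 |

These results do not contradict the bound $\tilde O(n^{-1/\beta})$. With zero rewards, every near-optimality exponent of these examples is at least $\beta_{\rm OP}$ (Section D). What fails is the assertion $\beta\le\beta_{\rm unif}$.

## 6 Conclusions

Transition probabilities determine the worst-case difficulty of deterministic planning through the occupancy tails of randomized policies. Optimism attains the resulting regret when leaves are selected by timers. Selecting the heaviest leaf can instead multiply the exponent by a factor proportional to the horizon.

Our lower bounds allow different rewards at different nodes, so merging repeated states can still help in a small MDP. They also assume a deterministic planner. We have not determined the counterpart of $\sigma_n$ for the expected regret of randomized planners.

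## Supplementary material

### A Proof of Theorem 1

**Lemma 7.** *After $n$ iterations of TOP, there are a policy $\mu$ and a number $\Delta$ such that*

$$\mathcal R_n\le\Delta,\qquad v^*-v(\mu)\le\Delta,\qquad(1-j/n)\Delta\le\sigma_j(\mu)\quad(0\le j<n).$$

*Proof.* Let $E_t$ be the set expanded before iteration $t$. Let $\mu_t$ follow $H_t$ and choose actions uniformly at all other nodes. Define the age of any node of the infinite tree by

$$a_t(s)=\sum_{i<t}\tau_i\,\mu_i(s)\,\mathbf 1\{s\notin E_i\}.$$

If $s'\notin E_t$ and $s$ lies $k$ levels below $s'$, then $\mu_i(s)=K^{-k}\mu_i(s')$ for $i\le t$. Hence

$$a_i(s)=K^{-k}a_i(s')\qquad(i\le t+1).\tag{5}$$

We claim that before iteration $t$, each leaf of the current tree satisfies $z(s)=1/w(s)-a_t(s)\ge0$. This holds initially. For a leaf $s$, the number $\mu_t(s)$ is 1 if $s\in\mathcal L(H_t)$ and 0 otherwise. Steps 2 and 3 therefore preserve the claim, and give $a_{t+1}(s_t)=1/w(s_t)$. By (5), each child of $s_t$ then has age $1/(Kw(s_t))$, which agrees with its positive timer in step 4.

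Ages do not change after expansion, so $w(s)a_n(s)=1$ on $E_n$. The product is at most 1 at the leaves by the claim, and below them by (5).

Put

$$\Theta=\sum_{t<n}\tau_t\ge1,\qquad\mu=\frac1\Theta\sum_{t<n}\tau_t\mu_t,\qquad\Delta=\frac1\Theta\sum_{t<n}\tau_t\operatorname{diam}(H_t).$$

Averaging (1), and using $v(\mu_t)\ge\nu(H_t)$, proves the first two inequalities. Since $\operatorname{diam}(H_t)=D_{E_t}(\mu_t)$,

$$\Theta\Delta=\sum_sw(s)a_n(s)\ge n.$$

Also $\Theta m_\mu(s)\ge w(s)a_n(s)$. So every set $E$ of at most $j$ nodes satisfies

$$\Theta D_E(\mu)\ge\Theta\Delta-j\ge(1-j/n)\Theta\Delta.\qquad∎$$

Taking $j=\lfloor n/2\rfloor$ gives the upper bound of the theorem.

For the lower bound, fix a policy $\mu$ and set $2\eta=\sigma_{2n}(\mu)$. Split the root actions into nonempty groups $U_1,U_2$. Write $\mu=a\mu^1+(1-a)\mu^2$, where $\mu^i$ starts with an action in $U_i$. Taking the union of two sets of size $n$ shows that

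$$\sigma_{2n}(\mu)\le a\,\sigma_n(\mu^1)+(1-a)\,\sigma_n(\mu^2).\tag{6}$$

After renaming the groups, we may assume $\sigma_n(\mu^1)\ge2\eta$.

Give reward 0 to all arcs in the branches of $U_1$, and reward $(1-\gamma)\eta\le1/2$ to all arcs in the branches of $U_2$. The root actions then have values 0 and $\eta$, respectively. Run any planner, and let $E$ be the set it expands. If it returns an action in $U_1$, its regret is $\eta$.

Otherwise, raise to 1 the reward of every arc in the branches of $U_1$ that leaves a node outside $E$. The planner's run is unchanged, and its action still has value $\eta$. But now $v(\mu^1)=D_E(\mu^1)\ge2\eta$, so the regret is at least $\eta$. Taking the supremum over $\mu$ completes the proof. ∎

### B Proof of Theorem 2

**The formula.** Let $B$ be the right side of (2). For $\beta>0$, put $\rho=\beta/(1+\beta)$ and

$$Z_d=\sup_\mu\sum_{d(s)=d}m_\mu(s)^\rho.$$

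Apply the Gibbs identity $\log\sum_sx_s=\max_q[\operatorname{Ent}(q)+\sum_sq(s)\log x_s]$ with $x_s=m_\mu(s)^\rho$. Taking the supremum over $\mu$ gives

$$\log Z_d=(1-\rho)\sup_q\big[\operatorname{Ent}(q)-\beta\,(dg+I(q))\big].\tag{7}$$

If $B<\beta'<\beta$, the supremum is at most $-(\beta-\beta')dg$ for large $d$. Conversely, if $Z_d$ is bounded, then $\operatorname{Ent}(q)\le\beta(dg+I(q))+O(1)$ uniformly in $q$. Thus

$$\beta>B\ \Longrightarrow\ \sum_dZ_d<\infty,\qquad\qquad\sup_dZ_d<\infty\ \Longrightarrow\ \beta\ge B.\tag{8}$$

Let $m_1\ge m_2\ge\cdots$ be the sorted occupancies of a policy $\mu$. If $\beta>B$ and $Y=\sum_dZ_d$, then $m_{n+1}^\rho\le Y/n$. Therefore

$$\sigma_n(\mu)\le m_{n+1}^{1-\rho}\,Y\le Y^{1/\rho}n^{-1/\beta},$$

which proves $\beta^*\le B$.

Conversely, let $\beta>\beta'>\beta^*$. From $n\,m_{2n}\le\sigma_n$ we get $m_i=O(i^{-1-1/\beta'})$, uniformly in $\mu$. Since $\rho(1+1/\beta')>1$, the sums $\sum_im_i^\rho$ are uniformly bounded. Hence $Z_d$ is bounded and $\beta\ge B$. This proves (2).

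**Linear queries.** An expansion can be simulated by $NK$ linear queries. It therefore suffices to consider planners that use only such queries, and to show that their minimax regret $W_n^{\rm lin}$ has exponent at least $\beta^*$.

Fix $d\ge1$ and $\mu$. Let $\sigma_n^d(\mu)$ be the sum of all but the $n$ largest occupancies at depth $d$, and set $4\eta=\sigma_{2n}^d(\mu)\le1$. As in (6), there are groups $U_1,U_2$ and a policy $\mu^1$ starting in $U_1$ with $\sigma_n^d(\mu^1)\ge4\eta$.

Let $F$ be the set of depth-$d$ nodes in the branches of $U_1$. For $y\in[-1,1]^F$, assign the rewards:

- $1/2+\eta$ on arcs leaving the root under $U_2$;
- $(1+y_s)/2$ on arcs leaving $s\in F$ under the first action, and $(1-y_s)/2$ under the other actions;
- $1/2$ elsewhere.

Run the planner with $y=0$. If it returns an action in $U_1$, its regret is $\eta$.

Otherwise, the vectors $y$ that give the same answers to its $n$ queries form a subspace of codimension at most $n$. Choose an extreme point $y$ of the intersection of this subspace with the cube. At most $n$ coordinates have $|y_s|<1$. Indeed, if there were more, a nonzero vector of the subspace would be supported on them, and $y$ would not be extreme.

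The planner returns the same action for this $y$, and that action has value $\frac1{2(1-\gamma)}+\eta$. Following $\mu^1$ to depth $d$ and then taking the better action yields

$$\frac1{2(1-\gamma)}+\frac12\sum_{s\in F}m_{\mu^1}(s)|y_s|\ \ge\ \frac1{2(1-\gamma)}+2\eta.$$

Hence $\sigma_{2n}^d(\mu)\le4W_n^{\rm lin}$. Removing the root and the $2n$ largest occupancies at each depth $1,\dots,L-1$ gives

$$\sigma_{2Ln}\le4L\,W_n^{\rm lin}+\frac{\gamma^L}{1-\gamma}.$$

Take $L=\lceil\log^2n\rceil$. If $W_n^{\rm lin}=O(n^{-1/\beta})$, then $\sigma_n=\tilde O(n^{-1/\beta})$ by monotonicity of $\sigma_n$. Thus $\beta\ge\beta^*$. ∎

### C Proofs for Section 5

For $0<\delta\le1$, let $M(\delta)$ be the number of nodes of weight at least $\delta$. Call these nodes *heavy*.

**Lemma 8.** *Let $\lambda>0$ and $0\le\theta<1$. Suppose that for every node $s$ and action $u$,*

$$\sum_{u'}\sum_{s'\in\mathcal C(s,u')}(\gamma p(s'))^\lambda\le1,\qquad\sum_{s'\in\mathcal C(s,u)}(\gamma p(s'))^\theta\le1.$$

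*Then $W_n(\mathrm{OP})\le(A/n)^{(1-\theta)/\lambda}/(1-\gamma)$, where $A=2/(1-\gamma^\lambda)$.*

*Proof.* We show, by induction from the deepest heavy nodes, that the subtree of a node with $x=w(s)/\delta\ge1$ has at most $Ax^\lambda-1$ heavy nodes. With two or more heavy children, the count is at most $1+Ax^\lambda-2$. With at most one, it is at most $1+A\gamma^\lambda x^\lambda\le Ax^\lambda-1$. Thus $M(\delta)\le A\delta^{-\lambda}$.

The second hypothesis gives $\sum_{s\in\mathcal L(H)}w(s)^\theta\le1$ for every class, so

$$(1-\gamma)\operatorname{diam}(H)\le\max_{s\in\mathcal L(H)}w(s)^{1-\theta}.\tag{9}$$

The lightest of the $n$ expanded nodes has weight at most $(A/n)^{1/\lambda}$. When it was expanded, it was the heaviest leaf of the optimistic class. Now apply (9) and (1). ∎

Call a tree *exogenous* if the possible outcomes of each transition, and their probabilities, depend only on earlier outcomes and not on actions. All deterministic policies then have the same multiset of weights. Let $G(\delta)$ be the sum of those weights that are smaller than $\delta$.

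**Lemma 9.** *On an exogenous tree with zero rewards, OP expands nodes in order of nonincreasing weight. If $M(\delta)\ge n$, then $W_n(\mathrm{OP})\ge G(\delta)$.*

*Proof.* Let $x$ be the largest weight of an unexpanded node, and assume inductively that all expanded nodes have weight at least $x$. Unexpanded nodes of weight $x$ are leaves, because their parents are heavier. Consequently

$$b(H)=\operatorname{diam}(H)=G(x)+x\,\big|\{s\in\mathcal L(H):w(s)=x\}\big|.$$

Some class has a leaf of weight $x$. Hence the optimistic class has one, and OP expands such a leaf. This proves the first statement.

If $M(\delta)\ge n$, only heavy nodes are expanded. Choose a root action other than the returned one. In its branch, give reward 1 to all arcs leaving unexpanded nodes. The run is unchanged, the returned action has value 0, and the chosen action has value at least $G(\delta)$. ∎

**Proof of Proposition 4.** For any $\rho\in(0,1)$, the maximum of $\sum_ua_u^\rho$ over distributions $a$ on actions is $K^{1-\rho}$. Backward induction therefore gives $Z_d=f(\rho)^d$, where

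$$f(\rho)=K^{1-\rho}\sum_i(\gamma p_i)^\rho.$$

This function decreases strictly from $NK$ to $\gamma$. By (8), its root $f(\rho)=1$ gives $\beta^*=\rho/(1-\rho)$.

Lemma 8 gives the upper bound for OP. For the lower bound, consider the nodes of weight below $\delta$ whose parents are heavy. By (3), their values of $w^\lambda$ sum to 1, so there are at least $\delta^{-\lambda}$ of them. Within one deterministic policy, their values of $w^\theta$ sum to 1, and each has weight at least $\gamma p_{\min}\delta$. Thus

$$M(\delta)\ge\frac{\delta^{-\lambda}}{NK},\qquad G(\delta)\ge(\gamma p_{\min}\delta)^{1-\theta}.\tag{10}$$

Lemma 9 with $\delta=(NKn)^{-1/\lambda}$ gives $W_n(\mathrm{OP})=\Omega(n^{-(1-\theta)/\lambda})$.

Finally, let $r=\beta_{\rm OP}/(1+\beta_{\rm OP})$, so that $r=(1-r)\lambda+r\theta$. Hölder's inequality gives

$$\sum_i(\gamma p_i)^r\le\Big(\sum_i(\gamma p_i)^\lambda\Big)^{1-r}\Big(\sum_i(\gamma p_i)^\theta\Big)^r=K^{-(1-r)}.$$

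Since $K\ge2$, we have $\lambda>\theta$, so equality holds exactly when $p$ is uniform. Hence $f(r)=1$ in that case, and $f(r)<1$ otherwise. ∎

**Proof of Proposition 5.** Write $\xi=1-\gamma$, so that $g\sim\xi$. Since $\beta^*\ge\log K/g$, eventually $\rho\ge1/2$. Then

$$0\le\operatorname{Ent}_\rho(p)\le\operatorname{Ent}_{1/2}(p)=2\log(\sqrt\gamma+\sqrt\xi)\to0,$$

and (4) gives the first claim.

The equation $\gamma^{2\lambda}+(\gamma\xi)^\lambda=1/K$ implies $\lambda\ge\log K/(2g)\to\infty$. Its second term therefore tends to zero, and $\lambda\sim\log K/(2\xi)$.

Next, $(\gamma\xi)^\theta=1-\gamma^{2\theta}\le2\xi$ forces $\theta\to1$. Hence $\xi^\theta\sim2\xi$, which gives $1-\theta\sim\log2/\log(1/\xi)$. Substituting into $\lambda/(1-\theta)$ proves the second claim. ∎

**Proof of Theorem 6.** Take

$$\theta=\frac{\log N}{g+\log N},\qquad\lambda=\begin{cases}\log K/g&\text{if }K\gamma>1,\\[2pt]\log(NK)/(g+\log N)&\text{otherwise.}\end{cases}$$

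Then $\lambda>1$ in the first case, $\lambda\le1$ in the second, and $\lambda/(1-\theta)=\bar\beta$ in both. Any distribution on at most $N$ points satisfies $\sum_ip_i^x\le\max\{1,N^{1-x}\}$ for $x>0$. So the hypotheses of Lemma 8 hold on every tree, which proves the upper bound.

If $K\gamma\le1$, the lower bound in the proof of Proposition 4 applies to the uniform tree and matches.

Otherwise, consider the mixed tree, which is exogenous. For $\delta\le\gamma/2$, apply the first inequality of (10) to a subtree after heads, and the second to a subtree after tails. This gives

$$M(\delta)=\Omega(\delta^{-\log K/g}),\qquad G(\delta)=\Omega(\delta^{1-\theta}).$$

Lemma 9, with $\delta$ a sufficiently small constant times $n^{-g/\log K}$, gives $W_n(\mathrm{OP})=\Omega(n^{-1/\bar\beta})$. ∎

### D Relation to the near-optimality exponent

**Lemma 10.** *For $0<\varepsilon\le1/2$, there is a number $1\le\Lambda=O(\log(1/\varepsilon))$ with the following property. If $s$ is a heaviest leaf of a class $H$ and $\operatorname{diam}(H)\ge\varepsilon$, then $\operatorname{diam}(H)\le\Lambda\alpha(s)$.*

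*Proof.* Inequality (9) holds on every tree with $\theta=\log N/(g+\log N)$. Thus $w(s)\ge((1-\gamma)\varepsilon)^{1/(1-\theta)}$. For any $h$ following $H$, the tree $\mathcal T_{hs}$ therefore has depth $O(\log(1/\varepsilon))$. Its size is at most $O(\log(1/\varepsilon))$ times its number of leaves.

The set $J$ of nodes of $\mathcal T_h$ strictly heavier than $s$ is closed under taking ancestors, and all its nodes are expanded. The set $\mathcal T_h\setminus J$ has at most $N|J|+1$ topmost nodes, each of weight at most $w(s)$. Hence

$$\operatorname{diam}(H)\le D_J(h)\le(N|J|+1)\,c(s)\le N|\mathcal T_{hs}|\,c(s)\le\Lambda\alpha(s).\qquad∎$$

For the examples of Section 5 with zero rewards, the proofs above show that the first $n$ optimistic classes of OP have diameter at least some $\varepsilon=\Omega(n^{-1/\beta_{\rm OP}})$. All policies are optimal, so Lemma 10 places the $n$ expanded nodes in $S_{\varepsilon/\Lambda}$. Thus every near-optimality exponent is at least $\beta_{\rm OP}$.

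**Proof of Proposition 3.** Fix $\varepsilon\le1/2$ and grow an auxiliary set $E$ of expanded nodes, starting from the empty set. While some deterministic $h$ satisfies

$$D_E(h)>\Lambda\,(\varepsilon+v^*-v(h)),$$

expand a heaviest leaf $s$ of its class. Lemma 10 gives $\alpha(s)>\varepsilon+v^*-v(h)$, so $s\in S_\varepsilon$. The process therefore stops with $|E|\le|S_\varepsilon|$.

Now expand all leaves, $k=\lceil\log(4\Lambda)/g\rceil$ times in succession. Each round multiplies $D_E(h)$ by $\gamma$ and $|E|+1$ by at most $NK$. Since $(NK)^k$ is polylogarithmic in $1/\varepsilon$, the resulting set $E'$ has size $\tilde O(\varepsilon^{-\beta})$, and

$$D_{E'}(h)\le\tfrac14\,(\varepsilon+v^*-v(h))\qquad\text{for every }h.$$

This inequality extends to randomized policies by drawing all their actions in advance and averaging.

For $n\ge2|E'|$, apply it to the policy $\mu$ of Lemma 7:

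$$\tfrac12\Delta\le D_{E'}(\mu)\le\tfrac14(\varepsilon+\Delta).$$

Hence $\mathcal R_n\le\Delta\le\varepsilon$ for all $n$ beyond a threshold of order $\tilde O(\varepsilon^{-\beta})$. Inverting this relation proves the proposition. ∎
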